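# Exactly Minimax Kalman Filtering under Persistent Substitutive Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huberizing the conditional mean is known to minimize the maximal mean squared error under substitutive outliers in one correction step. We solve the problem for any finite number of steps when the outliers persist. From an unobserved, independent random time with known law onwards, the observations are replaced by arbitrary data, which may depend on the genuine past but not otherwise on the state.

For every square integrable Euclidean state and every radius in $(0,1)$ there is a saddle-point. Its filter projects the ideal conditional mean onto an intersection of balls about the earlier predictions. For a scalar target in a linear Gaussian model, it is computed for each horizon by a recursion which adds two numbers to the Kalman filter.

In continuous time we treat a Brownian state under steady-state observation, with an exponential failure time and a record whose exponential end may be forged too. Here one scalar differential equation gives the filter, the least favorable outlier process and the minimax risk explicitly.

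Read backwards in time, the results concern structural breaks in the local level model. Among equivariant filters, a rule of Lepski's type is exactly minimax when the data before the last break are arbitrary. At a fixed horizon it is also minimax to first order under rare independent innovation outliers of substitutive type.

## 1 Introduction

Many robust versions of the Kalman filter have been proposed, but few have an exact optimality property under outliers. Ruckdeschel (2010), extending Birmiwal and Shen (1993), obtained one for a single correction step. Let the observation be replaced, with probability $r$, by an arbitrary value independent of the state, a *substitutive outlier* (SO). Then the maximal mean squared error (MSE) is minimized by clipping the ideal conditional mean. In the Gaussian model this is the rLS filter. The same paper shows why the argument cannot be iterated: one clipped step destroys the normality needed for the next.

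For several steps, Birmiwal and Shen (1993) have to sum over $2^t$ outlier histories. Schick and Mitter (1994) expand in a small radius. Chen et al. (2022) bound the excess risk under adversarial corruptions, without determining the minimax filter. Exact dynamic solutions are known for relative entropy and Wasserstein neighborhoods (Levy and Nikoukhah, 2013; arXiv:2612.42931). Those filters are affine, so a single outlier can move them arbitrarily far.

We give an exact multi-step solution, at a fixed radius, for SOs which *persist*. A sensor fails, or is taken over, at an unobserved time and then reports whatever a forger chooses. For one step this is Ruckdeschel's model. Outliers which come and go independently form a different neighborhood, and we do not solve the SO problem for it.

Theorem 3.1 gives the saddle-point without assuming linearity, normality or a Markov property. Theorem 3.3 turns it into a recursion for scalar targets in linear Gaussian models. Theorem 3.5 solves a Kalman–Bucy problem explicitly, including the forger's optimal strategy, and Corollary 3.6 deduces the sharp cost of a rare sensor failure for a discrete-time random walk. Theorem 4.1 carries the solution over to innovation outliers (IOs). All proofs are in Section 6.

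## 2 General setup

### 2.1 Ideal model

The reference case is the linear state space model
$$X_t=F_tX_{t-1}+v_t,\qquad Y_t=Z_tX_t+\varepsilon_t, \tag{2.1}$$
where $X_0$, $v_t\sim\mathcal N(0,Q_t)$ and $\varepsilon_t\sim\mathcal N(0,V_t)$ are independent and normal, and all parameters are known. The *local level model* is the scalar case $F_t=Z_t=1$ with constant $Q,V>0$.

Our first theorem needs much less. Let $X$ be a target in $\mathbb R^p$ with $\mathrm E|X|^2<\infty$; in filtering, $X=X_n$. Let $Y_0,\dots,Y_n$ take values in standard Borel spaces. Here $Y_0$ is trusted side information, which may be absent. Put
$$\mathcal F_k=\sigma(Y_{0:k}),\qquad m_k=\mathrm E[X\mid\mathcal F_k],$$
and fix Borel versions $m_k(y_{0:k})$. Unless stated otherwise, expectations refer to the ideal model. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

### 2.2 Deviations from the ideal model

Let $N\in\{0,\dots,n\}$ be the index of the last genuine observation. It is unobserved and independent of $(X,Y_{0:n})$, with known probabilities $\pi_k=P(N=k)>0$. Indices $k<n$ of probability zero can be removed by merging observations. The *radius* is $1-\pi_n$.

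Given $N=k$, the statistician receives
$$Y^{\rm re}_{0:k}=Y_{0:k},\qquad Y^{\rm re}_{k+1:n}\sim G_k(\,\cdot\mid Y_{0:k}), \tag{2.2}$$
and the forged part is conditionally independent of $X$ given $Y_{0:k}$. The Markov kernels $G=(G_0,\dots,G_{n-1})$ are arbitrary and need not have densities. They make up the neighborhood $\mathcal U(\pi)$.

Examples are a frozen sensor, a replay of old data, and a fake trajectory which starts from the genuine one and drifts away slowly. We impose no stealthiness constraint of the kind used by Bai and Gupta (2014). Ruckdeschel, Spangl and Pupashenko (2014, Sec. 2.2) list outlier mechanisms which know the past among the cases their models leave out.

### 2.3 Classical method and oracle

The classical filter is $m_n$. An oracle who knows $N$ would use $m_N$. By conditional independence, every measurable filter $f$ satisfies
$$\mathrm E_G|X-f(Y^{\rm re})|^2=\sum_{k=0}^n\pi_k\,\mathrm E|X-m_k|^2+\mathcal E(f,G),\qquad \mathcal E(f,G)=\mathrm E_G|m_N-f(Y^{\rm re})|^2 .$$
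The first term is the oracle's MSE and depends on neither $f$ nor $G$. So only the *excess risk* $\mathcal E$ matters.

## 3 The projection filter as optimally robust filter

### 3.1 Definition

Let $\mathbb B(m,R)$ be the closed ball with center $m$ and radius $R$. Take finite Borel radii $R_k=R_k(y_{0:k})\ge0$, $k<n$, such that the sets
$$C_k=\bigcap_{j\le k}\mathbb B(m_j,R_j)$$
are nonempty for every data sequence. The associated *projection filter* is
$$f=\text{the point of }C_{n-1}\text{ nearest to }m_n. \tag{3.1}$$
Whatever is observed after time $k$, this estimate stays within $R_k$ of the prediction $m_k$. It equals the classical filter whenever the latter meets all these bounds.

### 3.2 Multi-step optimality

**Minimax-SO problem.** Minimize $\sup_{G\in\mathcal U(\pi)}\mathcal E(f,G)$ over all measurable $f$.

**Theorem 3.1 (Minimax-SO, $n$ steps).**

1. *There are a projection filter $f_0$, with radii $R_k$, and $\mathcal F_n$-measurable $q_0,\dots,q_{n-1}\ge0$ such that, with $q_n=1$, almost surely*
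$$\mathrm E[q_k\mid\mathcal F_k]=1,\qquad q_k\big(R_k-|f_0-m_k|\big)=0\quad(k<n),\qquad \sum_{k=0}^n\pi_kq_k(m_k-f_0)=0. \tag{3.2}$$
2. *For any such system, let $G^0_k$ have density $q_k$ with respect to the ideal law of $Y_{k+1:n}$ given $Y_{0:k}$. Then $(f_0,G^0)$ is a saddle-point, with value*
$$\mathcal E^*=\sum_{k<n}\pi_k\,\mathrm ER_k^2+\pi_n\,\mathrm E|m_n-f_0|^2. \tag{3.3}$$
3. *Every minimax filter equals $f_0$ almost surely in the ideal model.*

**Remark 3.2.** (a) Let $n=1$, $\pi_0=r$, and let $Y_0$ be absent. Then (3.1) clips $m_1-\mathrm EX$ at height $R_0$. For nonconstant $m_1$, condition (3.2) gives $q_0=\frac{1-r}{r}(|m_1-\mathrm EX|/R_0-1)_+$. This is Theorem 3.2(1) of Ruckdeschel (2010).

(b) Bounded reactions to a possibly forged message also occur in economics; see Glazer, Herrera and Perry (2021) and the trust regions of Dworczak and Smolin (2026).

(c) The existence of the $q_k$ is the delicate point. For $n>1$, forgers who start at different times can profit from sending the same data, and their mass could escape to a null set. The proof shows that such mass can be spread out again without loss.

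### 3.3 Back in the linear model

Now let $X$ be scalar and assume:

**(A)** Each increment $\xi_k=m_k-m_{k-1}$ is symmetrically distributed and independent of $\mathcal F_{k-1}$.

This holds in (2.1), in any state and observation dimension, for every target $X=e^\top X_n$. In that case $m_k=e^\top F_n\cdots F_{k+1}X_{k|k}$, where $X_{k|k}$ is the classical Kalman filter.

We code an interval $[m_k-\ell,m_k+u]$ by the pair $(\ell,u)$, with $\ell+u\ge0$. Start from $J_n(\ell,u)=\pi_n\big((\ell\wedge u)_-\big)^2$, and for $k=n-1,\dots,0$ define
$$\begin{aligned}
g_k(R,d)&=\pi_kR^2+\mathrm E\,J_{k+1}\big(R+\xi_{k+1},\,(R\wedge d)-\xi_{k+1}\big),\qquad R\ge d_-,\\
b_k(d)&=\operatorname*{argmin}_{R\ge d_-}\,g_k(R,d),\qquad -\infty<d\le\infty,\\
J_k(\ell,u)&=\min\{g_k(R,\ell\wedge u):(\ell\wedge u)_-\le R\le\ell\vee u\}.
\end{aligned} \tag{3.4}$$
These functions do not depend on the data.

**Theorem 3.3 (Recursive form).** *Under (A), the minimizers $b_k(d)$ exist and are unique. The following filter is minimax, and $\mathcal E^*=\min_{R\ge0}g_0(R,\infty)$.*
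$$\begin{aligned}
&\text{Init.:}&&L_{-1}=-\infty,\qquad U_{-1}=\infty,\\
&\text{Step }k<n:&&R_k=b_k\big(\min\{m_k-L_{k-1},\,U_{k-1}-m_k\}\big),\\
&&&L_k=L_{k-1}\vee(m_k-R_k),\qquad U_k=U_{k-1}\wedge(m_k+R_k),\\
&\text{Output:}&&f_0=\operatorname{median}(L_{n-1},m_n,U_{n-1}).
\end{aligned} \tag{3.5}$$

**Remark 3.4.** (a) The clipping is never fed back into the Kalman recursion. This is how (3.5) avoids the loss of normality and linearity established in Ruckdeschel (2010, Props. 3.4 and 3.6). The functions $b_k$ depend on the horizon $n$.

(b) The last clipping height is explicit. Let $c_j$ solve $\pi_{n-1}c_j=j\,\pi_n\mathrm E(\xi_n-c_j)_+$ for $j=1,2$. Differentiating $g_{n-1}$ gives
$$b_{n-1}(d)=\max\{c_2\wedge d,\;c_1,\;-d\}.$$
Here $c_2$ is the one-step rLS height for the radius $\pi_{n-1}/(\pi_{n-1}+\pi_n)$. If $d\le-c_1$, the interval collapses to a point and the last observation is ignored.

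(c) In the local level model with $n\ge2$, no rLS filter with clipping heights in $(0,\infty)$ is minimax on $\mathcal U(\pi)$. Indeed, $f_0=m_n$ wherever $f_0$ varies with $Y_n$. The rLS lacks this property whenever it differs from the Kalman filter at time $n-1$, which has positive probability. Now apply Theorem 3.1(3).

### 3.4 Continuous time: an explicit saddle-point

**Model.** Let $X_t$ be a Brownian motion with variance rate $Q$ and $X_0\sim\mathcal N(0,\sqrt{QV})$. It is observed through $dY_t=X_t\,dt+\sqrt V\,dW_t$, with an independent Wiener process $W$. The Kalman–Bucy filter
$$dm_t=\sqrt{Q/V}\,(dY_t-m_t\,dt),\qquad m_0=0,$$
is in steady state, with error variance $\sqrt{QV}$. It is a Brownian motion with variance rate $Q$. The map $Y\mapsto m$ is a causal bijection of continuous paths starting at $0$, so we regard $m$ as the data.

The genuine record ends at a time $\sigma\sim\mathrm{Exp}(\nu)$, say with an alarm raised by the sensor. The sensor is taken over at a time $\tau\sim\mathrm{Exp}(\lambda)$. Both times are independent of each other and of $(X,W)$. If $\tau<\sigma$, the rest of the record, *including its finite end time*, is drawn from an arbitrary kernel given $m|_{[0,\tau]}$. A filter is any measurable function of the completed record.

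The radius is $r=\lambda/(\lambda+\nu)$. We allow $\nu=0$, so $r\in(0,1]$. The target is $X_S$, where $S=\sigma\wedge\tau$, and its MSE is $\sqrt{QV}+\mathrm E_G(m_S-f)^2$. For $\nu>0$, the target $X_\sigma$ merely adds the constant $rQ/\nu$.

From now on we measure time in units of $1/(\lambda+\nu)$ and space in units of $\sqrt{Q/(2(\lambda+\nu))}$. Then $S\sim\mathrm{Exp}(1)$ and $\langle m\rangle_t=2t$.

**The filter.** Define $b>0$ and the function $R$ by
$$1+b\sinh b-\cosh b=\frac1{2r},\qquad R'(\rho)=\frac{\rho}{2R(\rho)\cosh(R(\rho)-\rho)},\qquad R(0)=b. \tag{3.6}$$
Put $B(\rho)=R(\rho)-\rho$. As long as $B\ge0$, we have $0\le R'\le\frac12$. Hence $B$ decreases to a first zero $\rho_*\in[b,2b]$. Extend $R$ continuously by constants outside $[0,\rho_*]$.

For a continuous path $m$, solve
$$L_t=\max_{s\le t}\big(m_s-R(\rho_s)\big),\qquad U_t=\min_{s\le t}\big(m_s+R(\rho_s)\big),\qquad \rho_t=\tfrac12(U_t-L_t), \tag{3.7}$$
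and freeze $L$ and $U$ when they meet. On each bounded time interval, (3.7) is a fixed point equation for $\rho$ with contraction constant $\frac12$ in the supremum norm. So the solution exists, is unique and continuous, and depends causally on $m$. It starts at $\rho_0=\rho_*$. For a record ending at $t$, put
$$f_0=\operatorname{median}(L_t,m_t,U_t). \tag{3.8}$$

**The outliers.** Let $x_t=m_t-\frac12(L_t+U_t)$. The pair $(x_t,\rho_t)$ stays in
$$\mathcal D=\{0\le\rho\le\rho_*,\ |x|\le B(\rho)\}\cup\{\rho=0\}.$$
Write $z=(-x-\rho)_+$. For $|x|\le B$, define
$$\eta(x,\rho)=r\big[R\cosh(B-x)-\sinh(B-x)\big]-\begin{cases}r(x+\rho),&x\ge0,\\ r(\rho\cosh x+\sinh x)+(1-r)(\sinh z-z),&x<0.\end{cases} \tag{3.9}$$
On the rest of $\mathcal D$, put $\eta=x_-$. Further, let
$$\beta(x,\rho)=r(x+\rho)\,\mathbf 1\{0<x<B\},\qquad \gamma(x,\rho)=(1-r)z+r|x|\,\mathbf 1\{x<-B\}.$$
Write $\eta_t,\beta_t,\gamma_t$ for their values at $(x_t,\rho_t)$, and set
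$$\Lambda_{s,t}=\mathbf 1\{\eta_u>0\text{ for all }u\in[s,t]\}\,\exp\Big(-\int_s^t\big(1+\beta_u/\eta_u\big)\,du\Big).$$
After a takeover at time $s$, the strategy $G^0$ acts as follows.

- If $0<x_s<B(\rho_s)$, draw the end time $t>s$ and the continuation from the density $\Lambda_{s,t}\gamma_t/\eta_s$. The reference measure is $dt$ times the law of the Brownian continuation.
- If $-B(\rho_s)<x_s<0$, use the mirror image of this rule.
- Otherwise, end the record at once.

**Theorem 3.5 (Minimax-SO, Kalman–Bucy).** *In this model, for every $r\in(0,1]$, the strategy $G^0$ is well defined and forms a saddle-point with the filter (3.8). In the original units, the minimax MSE for $X_S$ is*
$$\sqrt{QV}+\frac{Q}{2(\lambda+\nu)}\;r\rho_*^2 .$$

The case $r=1$ also governs the discrete problem of Section 3.3, in which the horizon is fixed and cannot be forged.

**Corollary 3.6.** *Consider the local level model in steady state, with target $X_n$. Let $N=\min(\lfloor\tau\rfloor,n)$, where $\tau\sim\mathrm{Exp}(\lambda)$. If $\lambda\to0$ and $\lambda n\to\infty$, then*
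$$\mathcal E^*\sim\frac{\rho_*^2}{2}\cdot\frac Q\lambda ,$$
*where $\rho_*$ is taken from (3.6) with $r=1$.*

**Remark 3.7.** (a) For $r=1$, numerical integration gives $b\approx0.907$, $\rho_*\approx1.255$ and $\rho_*^2/2\approx0.79$. No proof uses these values. Ignoring all data gives the constant $1$. Against a forger who just simulates the ideal model, the best constant is $\frac12$.

(b) In Girsanov's terms, the first rule gives the path the drift $2\eta_x/\eta$ and ends it at rate $\gamma/\eta$. The forger aims at the far end $L_s$ of the current interval and avoids every path which would raise that end.

(c) Moving the midpoint of $[L,U]$ uses up its length. The control problem behind (3.7) is therefore related to the finite-fuel follower of Beneš, Shepp and Witsenhausen (1980), and (3.6) was found by their principle of smooth fit. Here, however, unused fuel is itself penalized.

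## 4 IO-optimality

After a structural break, the recent observations are relevant and the old ones mislead. This is model (2.2) with time reversed.

Consider the local level model at times $0,\dots,n$, with unknown initial level. We restrict attention to shift equivariant filters. These have the form $Y_n-f(\tilde Y_{1:n})$, where
$$\tilde Y_k=Y_{n-k+1}-Y_{n-k}.$$
As in Ruckdeschel (2010, Sec. 4), estimating $X_n$ amounts to estimating $\varepsilon_n$. Section 2 applies with target $\varepsilon_n$ and observations $\tilde Y_k$. It gives $m_k=Y_n-\hat X^{(k)}$, where $\hat X^{(k)}$ is the Kalman filter started at time $n-k$ with value $Y_{n-k}$ and variance $V$.

Let $\mathcal U^{\rm IO}(r)$ be the independent repetition of Ruckdeschel's substitutive IO model. At each time $t\ge1$ an IO occurs with probability $r$. In that case $Y_t$ is drawn from an arbitrary kernel given the past, independently of present and future noise, and the state becomes $X_t=Y_t-\varepsilon_t$.

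The number $N$ of steps since the last IO has the law
$$\pi_k=r(1-r)^k\quad(k<n),\qquad \pi_n=(1-r)^n. \tag{4.1}$$
Given $N=k$, the pair $(\varepsilon_n,\tilde Y_{1:k})$ has its ideal law and is independent of $\tilde Y_{k+1:n}$. Hence $\mathcal U^{\rm IO}(r)\subset\mathcal U(\pi)$. The larger neighborhood admits arbitrary differences from the last break backwards, and these may even depend on the later ones.

**Theorem 4.1 (Minimax-IO).** *Among shift equivariant filters, the following holds.*

1. *For any positive $\pi$, recursion (3.5), applied to $\hat X^{(0)},\dots,\hat X^{(n)}$ in place of $m_0,\dots,m_n$, is minimax on $\mathcal U(\pi)$.*
2. *Let $\pi$ be given by (4.1), fix $n\ge1$, and let $r\to0$. Then the minimax excess risks on $\mathcal U(\pi)$ and on $\mathcal U^{\rm IO}(r)$ are both*
$$(2+o(1))\;r\log(1/r)\sum_{k<n}\sigma_k^2,\qquad \sigma_k^2=\operatorname{Var}\big(\hat X^{(n)}-\hat X^{(k)}\big).$$
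*So the filter in part 1 is minimax to first order on $\mathcal U^{\rm IO}(r)$.*

**Remark 4.2.** For $n=1$ we recover the rLS.IO. In general, the filter intersects intervals about estimates from growing windows. This construction is due to Lepskii (1990) and Goldenshluger and Nemirovski (1997); see Spokoiny and Vial (2009) for the calibration of its thresholds. Their results concern adaptive rates and oracle inequalities. Part 1 identifies a finite-sample problem which such a rule solves exactly, once the radii may depend on the data as in (3.4).

## 5 Conclusion and outlook

Under persistent substitutive outliers, the multi-step counterpart of Huberization is the projection onto an intersection of balls. It is exactly minimax at every finite horizon and every radius. Theorem 3.5 adds a dynamic example, with both strategies explicit, to the exact robustness results in the line of Huber (1968) and Huber and Strassen (1973).

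Three restrictions remain. The law of the failure time is assumed known. The recursion treats one linear functional of the state at a time, while for the Euclidean loss in several dimensions we only have Theorem 3.1. Finally, the proofs use that the possible sets of genuine observations are nested, which excludes a sensor that recovers unnoticed.

## 6 Proofs

### Proof of Theorem 3.1

**(2) and (3).** The bound $|f_0-m_k|\le R_k$ holds for every data sequence. Hence $\mathcal E(f_0,G)$ is at most the right side of (3.3) for every $G$, dominated or not. By the first two conditions in (3.2), equality holds for $G^0$.

The third condition says that $f_0$ is the weighted mean of the $m_k$. So for every filter $f$,
$$\mathcal E(f,G^0)=\mathrm E\sum_k\pi_kq_k|m_k-f|^2=\mathcal E(f_0,G^0)+\mathrm E\Big[|f-f_0|^2\sum_k\pi_kq_k\Big].$$
The choice $f=0$ shows that the value is finite. The saddle-point property follows, and so does (3), since $\sum_k\pi_kq_k\ge\pi_n>0$.

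**(1).** Let $\mathcal W$ be the set of $\mathcal F_n$-measurable vectors $w=(w_0,\dots,w_n)\ge0$ with $\mathrm E[w_k\mid\mathcal F_k]=\pi_k$ for all $k$. In particular $w_n=\pi_n$. The set $\mathcal W$ is convex, closed and bounded in $L_1$. Put
$$\Phi(w)=\min_{a\in\mathbb R^p}\sum_kw_k|m_k-a|^2 .$$
This function is concave and positively homogeneous in $w$, hence superadditive. It satisfies $0\le\Phi(w)\le\sum_kw_k|m_k|^2$. The upper bound has the same finite expectation $\sum_k\pi_k\mathrm E|m_k|^2$ for all $w\in\mathcal W$.

*Step 1: $\mathrm E\Phi$ attains its maximum on $\mathcal W$.* We use the subsequence splitting lemma of Kadec and Pełczyński (Albiac and Kalton, 2006, Sec. 5.2). It states that a bounded sequence in $L_1$ of a probability space has a subsequence $z^i$, and events $A_i$ with $P(A_i)\to0$, such that $z^i\mathbf 1_{A_i^c}$ is uniformly integrable.

We show by induction on $l$ that there is a maximizing sequence $w^i$ for which $\mathrm E[w^i\mid\mathcal F_l]$ is uniformly integrable. For $l=0$ these conditional expectations are constant.

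Assume the claim for $l-1$. Apply the lemma on $\mathcal F_l$ to $z^i=\sum_k\mathrm E[w_k^i\mid\mathcal F_l]$, which gives events $A_i\in\mathcal F_l$. Dropping the index $i$, define
$$\tilde w_k=w_k\mathbf 1_{A^c}+\mathrm E[w_k\mathbf 1_A\mid\mathcal F_{l-1}]\quad(k<l),\qquad \tilde w_k=w_k\quad(k\ge l).$$
Then $\tilde w\in\mathcal W$. For $k\ge l$ we have $\mathrm E[\tilde w_k\mid\mathcal F_l]=\pi_k$. For $k<l$ we have
$$\mathrm E[\tilde w_k\mid\mathcal F_l]\le z\mathbf 1_{A^c}+\mathrm E[w_k\mid\mathcal F_{l-1}].$$
So the required uniform integrability holds.

It remains to check that $\tilde w$ is still maximizing. Let $w_{<l}$ be $w$ with the coordinates $k\ge l$ set to zero. The centers $m_k$, $k<l$, are $\mathcal F_{l-1}$-measurable. Superadditivity and the conditional Jensen inequality therefore give
$$\mathrm E\Phi(\tilde w)\ge\mathrm E[\Phi(w)\mathbf 1_{A^c}]+\mathrm E\,\Phi\big(\mathrm E[w_{<l}\mathbf 1_A\mid\mathcal F_{l-1}]\big)\ge\mathrm E[\Phi(w)\mathbf 1_{A^c}]+\mathrm E[\Phi(w_{<l})\mathbf 1_A].$$
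The minimum defining $\Phi(w_{<l})$ is attained in the convex hull of $m_0,\dots,m_{l-1}$. Inserting that point into $\Phi(w)$ gives
$$\Phi(w)\le\Phi(w_{<l})+\sum_{k\ge l}w_k\max_{j<l}|m_k-m_j|^2 .$$
Since $A\in\mathcal F_k$ for $k\ge l$, we obtain
$$\mathrm E\Phi(w)-\mathrm E\Phi(\tilde w)\le\sum_{k\ge l}\pi_k\,\mathrm E\Big[\mathbf 1_A\max_{j<l}|m_k-m_j|^2\Big]\longrightarrow0 .$$
This completes the induction.

For $l=n$, the maximizing sequence is itself uniformly integrable. By the theorems of Dunford–Pettis and Mazur, convex combinations of its tails converge in $L_1$ and almost surely to some $w\in\mathcal W$. By concavity they are still maximizing. Fatou's lemma, applied to $\sum_kw_k|m_k|^2-\Phi(w)\ge0$, shows that $w$ is a maximizer.

*Step 2: first-order conditions.* For this maximizer put
$$q_k=\frac{w_k}{\pi_k},\qquad f=\frac{\sum_kw_km_k}{\sum_kw_k},\qquad R_k^2=\mathrm E\big[q_k|m_k-f|^2\mid\mathcal F_k\big].$$
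Then $\mathrm ER_k^2\le\mathrm E\Phi(w)/\pi_k<\infty$.

Let $w'\in\mathcal W$. By concavity, the quotients $[\Phi(w+t(w'-w))-\Phi(w)]/t$ increase as $t\downarrow0$, and they are bounded below by the integrable variable $\Phi(w')-\Phi(w)$. Their limit is $\sum_k(w'_k-w_k)|m_k-f|^2$. Varying one coordinate and using monotone convergence, we get
$$\mathrm E\big[q'|m_k-f|^2\big]\le\mathrm ER_k^2\qquad\text{whenever }q'\ge0,\ \mathrm E[q'\mid\mathcal F_k]=1. \tag{6.1}$$
Let $A=\{|m_k-f|>R_k\}$ and $\alpha=P(A\mid\mathcal F_k)$. Take $q'=\mathbf 1_A/\alpha$ on $\{\alpha>0\}$ and $q'=q_k$ elsewhere. This violates (6.1) unless $P(A)=0$. Thus $|m_k-f|\le R_k$ almost surely. By the definition of $R_k$, equality holds where $q_k>0$. So $f$ satisfies (3.2).

*Step 3: $f$ is a projection filter.* Almost surely $f\in C_{n-1}$. For $a\in C_{n-1}$ and $k<n$,
$$w_k|m_k-a|^2\le w_kR_k^2=w_k|m_k-f|^2.$$
As $f$ minimizes $\sum_{k\le n}w_k|m_k-\cdot|^2$, it follows that $|m_n-a|\ge|m_n-f|$. Hence $f$ satisfies (3.1) almost surely.

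Finally, take finite Borel versions of the radii, and for $k=1,\dots,n-1$ replace $R_k$ successively by $R_k\vee\operatorname{dist}(m_k,C_{k-1})$. This changes them only on a null set and makes each $C_k$ nonempty for all data. The resulting projection filter $f_0$ equals $f$ almost surely. ∎

### Proof of Theorem 3.3

We show by backward induction that $J_k$ is nonnegative, continuous, convex, symmetric in $(\ell,u)$, nonincreasing in each argument, and of at most quadratic growth. This is clear for $J_n$.

Assume it for $J_{k+1}$. By the symmetry of $\xi_{k+1}$, the function $\bar J(\ell,u)=\mathrm EJ_{k+1}(\ell+\xi_{k+1},u-\xi_{k+1})$ has the same properties. Since $R\mapsto R\wedge d$ is concave, $R\mapsto\bar J(R,R\wedge d)$ is convex. Thus $g_k(\cdot,d)$ is strictly convex and coercive. So $b_k(d)$ exists, is unique, and is continuous in $d$.

We claim that
$$J_k(\ell,u)=\min\big\{\pi_k(\ell'\vee u')^2+\bar J(\ell',u'):\ \ell'\le\ell,\ u'\le u,\ \ell'+u'\ge0\big\}. \tag{6.2}$$
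By symmetry we may assume $\ell\ge u=:d$. For a feasible pair $(\ell',u')$, put $R=\ell'\vee u'$. Then $d_-\le R\le\ell$. The pair $(R,R\wedge d)$ is feasible too, has the same maximum, and is at least $(\ell',u')$ in both coordinates. Its cost $g_k(R,d)$ is therefore no larger. This proves (6.2).

The right side of (6.2) minimizes a continuous convex function over a compact triangle, under constraints which are jointly linear in $(\ell,u,\ell',u')$. All the asserted properties of $J_k$ follow. Moreover, by convexity of $g_k$, the minimum is attained at $R=\ell\wedge b_k(d)$. This corresponds to the pair $(\ell\wedge b_k(d),\,u\wedge b_k(d))$, which is the update in (3.5).

For any projection filter, write $C_k=[m_k-\ell_k,m_k+u_k]$ and
$$K=\sum_{k<n}\pi_k\,\mathrm E(\ell_k\vee u_k)^2+\pi_n\,\mathrm E\operatorname{dist}(m_n,C_{n-1})^2 .$$
Successive conditioning, using (A) and (6.2), gives $K\ge\min_Rg_0(R,\infty)$, with equality for (3.5).

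The maximal excess risk of a projection filter is at most its $K$, because the output lies in every $C_k$. For the filter of Theorem 3.1 we have $R_k\ge\ell_k\vee u_k$, so (3.3) gives $\mathcal E^*\ge K\ge\min_Rg_0(R,\infty)$. Hence (3.5) is minimax, with the stated value. ∎

### Proof of Theorem 3.5

Throughout, $\mathrm E$ refers to an unstopped Brownian path $m$ with $\langle m\rangle_t=2t$. By (3.7), $L$ moves only when $x=B(\rho)$, and $U$ moves only when $x=-B(\rho)$. For a function $\phi(x,\rho)$ of class $C^{2,1}$, Itô's formula reads
$$d\phi=\phi_x\,dm+\phi_{xx}\,dt-\tfrac12(\phi_x+\phi_\rho)\,dL-\tfrac12(\phi_x-\phi_\rho)\,dU. \tag{6.3}$$
The semimartingales $x_t$ and $x_t\pm B(\rho_t)$ have quadratic variation $2t$. By the occupation formula, the times at which $x_t\in\{0,\pm B(\rho_t)\}$ form a Lebesgue null set.

*Step 1: the risk of $f_0$.* After a takeover at $s$, the output lies in $[L_s,U_s]$, so $|m_s-f_0|\le|x_s|+\rho_s$. If a genuine record ends at $s$, then $|m_s-f_0|=(|x_s|-\rho_s)_+$. Thus, for every $G$,
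$$\mathrm E_G(m_S-f_0)^2\le\mathrm E\int_0^\infty e^{-t}h(x_t,\rho_t)\,dt,\qquad h=r(|x|+\rho)^2+(1-r)(|x|-\rho)_+^2 . \tag{6.4}$$

On $\mathbb R\times[0,\rho_*]$, define
$$a(\rho)=r\rho^2+4r(1+R\sinh B-\cosh B),\qquad \Psi(x,\rho)=a(\rho)\cosh x-\int_0^x\sinh(x-y)\,h(y,\rho)\,dy .$$
The function $\Psi$ is of class $C^2$, is even in $x$, and satisfies $\Psi_{xx}=\Psi-h$. From (3.6) and $B(\rho_*)=0$ we obtain
$$a(0)=2,\qquad a'=4r(\rho-R\cosh B+\sinh B),\qquad a(\rho_*)=r\rho_*^2 .$$
In particular, $\Psi(x,0)=x^2+2$.

Put $\tilde\eta=-\frac14(\Psi_x+\Psi_\rho)$. For $x\ne0$,
$$\tilde\eta_{xx}=\tilde\eta+\tfrac14(h_x+h_\rho)=\tilde\eta+r(x+\rho)\mathbf 1\{x>0\}-(1-r)z. \tag{6.5}$$
At $x=0$ we have $\tilde\eta=-a'/4$ and $\tilde\eta_x=-(a-r\rho^2)/4$. Expression (3.9) satisfies the same equation and the same initial conditions. Hence $\tilde\eta=\eta$ for $|x|\le B$.

Since $\eta(B,\rho)=0$, we get $\Psi_x+\Psi_\rho=0$ at $x=B$. By evenness, $\Psi_x-\Psi_\rho=0$ at $x=-B$. So (6.3) gives
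$$d(e^{-t}\Psi)=e^{-t}\Psi_x\,dm-e^{-t}h\,dt .$$
On $\mathcal D$, the function $\Psi$ grows at most quadratically and $\Psi_x$ at most linearly. Also $|x_t|\le|m_t|+\rho_*$. Taking expectations shows that the right side of (6.4) equals $\Psi(0,\rho_*)=r\rho_*^2$.

*Step 2: properties of $\eta$.* For $0\le x\le B$, formula (3.9) can be written as
$$\eta(x,\rho)=r\int_0^{B-x}(x+\rho+y)\sinh y\,dy .$$
So $\eta>0$ for $0\le x<B$, and $\eta=\eta_x=\eta_\rho=0$ at $x=B$.

Next, $\eta_x-\eta_\rho=-\frac14(\Psi_{xx}-\Psi_{\rho\rho})$ is even in $x$. Computing it from (3.9) for $x\ge0$ gives
$$\eta_x-\eta_\rho=-rRR'\sinh(B-|x|)\le0\qquad(|x|\le B). \tag{6.6}$$
In particular, it vanishes at $x=-B$. From $\Psi(x,0)=x^2+2$ we also get
$$\eta(x,0)=\eta(-x,0)-x\qquad(|x|\le b). \tag{6.7}$$

Start at a point with $-B\le x<0$ and move in the direction $(1,-1)$ until $x=0$ or $\rho=0$. This segment stays in $\{|x|\le B\}$, because $B$ is decreasing. By (6.6), $\eta$ does not increase along it. At its end $\eta>0$, by the integral formula or by (6.7). Hence $\eta>0$ whenever $-B\le x<B$.

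By (6.7), the extension $\eta(x,0)=x_-$ for $|x|>b$ is of class $C^1$ and has a Lipschitz derivative. Together with (6.5), this gives $\eta_{xx}=\eta+\beta-\gamma$ on $\mathcal D$, except at $x\in\{0,\pm B\}$.

Formula (6.3) applies to $\eta$. Before $L$ and $U$ meet, use that $\tilde\eta-\frac r2\rho\,x_+^2$ is of class $C^{2,1}$, and treat $\rho\,x_+^2$ by the Itô–Tanaka formula and the product rule. Afterwards, apply the Itô–Tanaka formula to $\eta(\cdot,0)$. Both boundary terms vanish, so
$$d\eta_t=\eta_x\,dm_t+(\eta_t+\beta_t-\gamma_t)\,dt,\qquad \eta_0=0. \tag{6.8}$$
On $\mathcal D$, the derivative $\eta_x$ is bounded, and $\eta,\beta,\gamma$ grow at most linearly. Therefore
$$\mathrm E\int_0^\infty e^{-t}\beta_t\,dt=\mathrm E\int_0^\infty e^{-t}\gamma_t\,dt<\infty. \tag{6.9}$$

*Step 3: $G^0$ is a probability kernel and attains the bound (6.4).* Suppose that $0<x_s<B(\rho_s)$. Let $\zeta\le\infty$ be the first zero of $\eta_t$ after $s$. On $[s,\zeta)$, equation (6.8) gives
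$$d(\Lambda_{s,t}\eta_t)=\Lambda_{s,t}\,\eta_x\,dm_t-\Lambda_{s,t}\gamma_t\,dt .$$
Since $\Lambda_{s,t}\le e^{-(t-s)}$, the stochastic integral is bounded in $L_2$, and $\Lambda_{s,t}\eta_t\to0$ as $t\uparrow\zeta$. Hence
$$\mathrm E\Big[\int_s^\infty\Lambda_{s,t}\gamma_t\,dt\ \Big|\ m|_{[0,s]}\Big]=\eta_s . \tag{6.10}$$
So the proposed density has total mass one.

Where this density is positive, $\eta$ has no zero on $[s,t]$, and thus $L_t=L_s$. Also $\gamma_t>0$, which forces $m_t<L_t$. The output is therefore $L_s$, and
$$m_s-f_0=x_s+\rho_s . \tag{6.11}$$
The mirrored case is the same. If $|x_s|>B(\rho_s)$, then $\rho_s=0$ and $m_s-f_0=x_s$. Thus (6.4) is an equality for $G^0$.

*Step 4: $f_0$ is the conditional mean under $G^0$.* With the convention $\beta/\eta=0$ where $\beta=0$, put
$$A_t=\int_0^te^{-s}\frac{\beta_s}{\eta_s}\Lambda_{s,t}\,ds .$$
If $t'$ is the last zero of $\eta$ in $[0,t]$, then
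$$A_t=e^{-t}\Big(1-\exp\Big(-\int_{t'}^t\beta_u/\eta_u\,du\Big)\Big)\le e^{-t}.$$
On the other hand, Fubini's theorem, (6.10) and (6.9) give
$$\mathrm E\int_0^\infty\gamma_tA_t\,dt=\mathrm E\int_0^\infty e^{-s}\beta_s\,ds=\mathrm E\int_0^\infty e^{-t}\gamma_t\,dt .$$
Consequently $\gamma_tA_t=e^{-t}\gamma_t$ almost everywhere.

Let $\varphi$ be a bounded measurable function of the record, and write $\varphi_t$ for its value at $(t,m|_{[0,t]})$. Then $\mathrm E_{G^0}[(m_S-f_0)\varphi]=\mathrm E\int_0^\infty\varphi_t\,e^{-t}\kappa_t\,dt$, where $\kappa_t$ is the sum of four contributions:

| Origin of the record | Contribution to $\kappa_t$ |
|---|---|
| genuine | $(1-r)\big[(x_t-\rho_t)_+-(-x_t-\rho_t)_+\big]$ |
| forger who ends it at once | $r\,x_t\big(\mathbf 1\{x_t>B\}+\mathbf 1\{x_t<-B\}\big)$ |
| forger with $0<x_s<B$ | $e^t\gamma_tA_t=\gamma(x_t,\rho_t)$ |
| forger with $-B<x_s<0$ | $-\gamma(-x_t,\rho_t)$ |

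The third line uses the takeover density $re^{-s}$ and (6.11); the fourth is its mirror image. By the definition of $\gamma$, the four contributions add up to zero.

So $f_0$ is the conditional mean of $m_S$ given the record, and it minimizes the risk under $G^0$. With Steps 1 and 3, the pair $(f_0,G^0)$ is a saddle-point with excess risk $r\rho_*^2$. Returning to the original units gives the stated value. ∎

### Proof of Corollary 3.6

In steady state, $m_k$ is a Gaussian random walk with step variance $Q$, and it is a causal bijective function of the data. Center it and rescale as in Section 3.4, with $\nu=0$. The ideal data become the values of the Brownian motion $m$ on the grid $\{0,\lambda,\dots,n\lambda\}$.

The last genuine grid point is $S'=\lambda\min(\lfloor S/\lambda\rfloor,n)$. We have $S'\le S$, $S'\to S$, and $\mathrm E(m_S-m_{S'})^2=2\,\mathrm E(S-S')\to0$. We must show that the rescaled value tends to $\rho_*^2$.

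*Lower bound.* Generate a record under $G^0$ with $r=1$, continue it by a constant after its end, and sample it on the grid. The joint law of $N$ and these data has the form (2.2), since $S$ is independent of the Brownian motion. Any discrete filter $f$ is a function of the continuous record. Theorem 3.5 therefore gives, uniformly in $f$,
$$\|m_{S'}-f\|_2\ge\|m_S-f\|_2-o(1)\ge\rho_*-o(1).$$

*Upper bound.* Interpolate the received values by independent Brownian bridges, and apply (3.8) at time $n\lambda$. Up to time $S'$ the interpolated path is Brownian, and the output lies in $[L_{S'},U_{S'}]$. So for every $G$ the excess risk is at most $\mathrm E(|x_{S'}|+\rho_{S'})^2$.

The paths are continuous, and $|x_t|+\rho_t\le|m_t|+\rho_*$. By dominated convergence this bound tends to $\mathrm E(|x_S|+\rho_S)^2=\rho_*^2$. Averaging over the bridges gives a nonrandomized filter whose risk is no larger. ∎

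### Proof of Theorem 4.1

**(1).** The variables are jointly normal, so (A) holds. Recursion (3.5) commutes with the reflection $m\mapsto Y_n-m$. The claim follows from Theorem 3.3.

**(2).** Since $\mathcal U^{\rm IO}(r)\subset\mathcal U(\pi)$, it suffices to prove an upper bound on the larger neighborhood and a lower bound on the smaller. Fix $\delta\in(0,1)$.

*Upper bound.* Let $t_k^2=(2+\delta)\sigma_k^2\log(1/r)$. Use the projection filter with $R_0=t_0$ and $R_k=t_k\vee\operatorname{dist}(m_k,C_{k-1})$. On the event that $|m_n-m_k|\le t_k$ for all $k<n$, we have $R_k=t_k$ and $f=m_n$. The complement has ideal probability $O(r^{1+\delta/2})$.

For all data, $R_k\le t_k+t_0+|m_k-m_0|$ and $|f-m_n|\le t_0+|m_n-m_0|$. By Hölder's inequality, the complement contributes $o(r)$ to the risk bound $\sum_{k<n}\pi_k\mathrm ER_k^2+\pi_n\mathrm E(m_n-f)^2$. So the maximal excess risk is at most $r\sum_kt_k^2+o(r)$.

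*Lower bound.* In the ideal model, $\tilde Y_{1:n}$ has a law $P=\mathcal N(0,\Gamma)$ with $\Gamma$ nonsingular. The block $\tilde Y_{k+2:n}$ is independent of $(\varepsilon_n,\tilde Y_{1:k})$. Hence $m_k$ is also the regression of $\varepsilon_n$ on all coordinates except $\tilde Y_{k+1}$.

It follows that $m_n-m_k=\theta_kD_k$ for a constant $\theta_k$, where $D_k$ is the residual of $\tilde Y_{k+1}$ given the other coordinates. Its variance is $s_k^2=1/(\Gamma^{-1})_{k+1,k+1}$, so $\theta_k^2s_k^2=\sigma_k^2$.

Let an IO at time $n-k$ draw $Y_{n-k}$ from $\mathcal N(Y_{n-k-1}+a_k,1)$, where $a_k^2=(2-\delta)s_k^2\log(1/r)$. Let $P_k$ be the law of $\tilde Y_{1:n}$ when this is the only IO. It is normal, with mean $a_k$ in coordinate $k+1$ and zero elsewhere. Its covariance is nonsingular and does not depend on $r$. Thus, under $P_k$,
$$\log\frac{dP_k}{dP}=\frac{a_k^2}{2s_k^2}+O_P(a_k),\qquad m_n-m_k=\theta_ka_k+O_P(1).$$
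In particular, the event $H_k=\{dP_k/dP\le r^{-1+\delta/4}\}$ has $P_k$-probability tending to one.

Keep only the histories with at most one IO, and put $K=r^{-\delta/4}/n$. For every $f$,
$$\begin{aligned}
\mathcal E(f,G)&\ge(1-r)^n\Big[\mathrm E(f-m_n)^2+r\sum_{k<n}\mathrm E_{P_k}(f-m_k)^2\Big]\\
&\ge(1-r)^n\,r\sum_{k<n}\mathrm E_{P_k}\Big[\mathbf 1_{H_k}\big(K(f-m_n)^2+(f-m_k)^2\big)\Big]\\
&\ge(1-r)^n\,r\,\frac K{K+1}\sum_{k<n}\mathrm E_{P_k}\big[\mathbf 1_{H_k}(m_n-m_k)^2\big].
\end{aligned}$$
The last expression is at least $(2-\delta-o(1))\,r\log(1/r)\sum_k\sigma_k^2$. Letting $\delta\downarrow0$ completes the proof. ∎

## References

Albiac, F. and Kalton, N. J. (2006). *Topics in Banach Space Theory*. Springer.

arXiv:2612.42931. Distributionally robust Kalman filter under adapted Wasserstein ambiguity.

Bai, C.-Z. and Gupta, V. (2014). On Kalman filtering in the presence of a compromised sensor: fundamental performance bounds. *Proc. American Control Conference*.

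Beneš, V. E., Shepp, L. A. and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. *Stochastics* **4**, 39–83.

Birmiwal, K. and Shen, J. (1993). Optimal robust filtering. *Statist. Decisions* **11**, 101–119.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2022). Kalman filtering with adversarial corruptions. *Proc. STOC*. arXiv:2111.06395.

Dworczak, P. and Smolin, A. (2026). Robust trust. Preprint.

Glazer, J., Herrera, H. and Perry, M. (2021). Fake reviews. *Economic Journal* **131**, 1772–1787.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10**, 269–278.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* **1**, 251–263.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

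Levy, B. C. and Nikoukhah, R. (2013). Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance. *IEEE Trans. Automat. Control* **58**, 682–695.

Ruckdeschel, P. (2010). Optimally (distributional-)robust Kalman filtering. arXiv:1004.3393.

Ruckdeschel, P., Spangl, B. and Pupashenko, D. (2014). Robust Kalman tracking and smoothing with propagating and non-propagating outliers. *Statist. Papers* **55**, 93–123. arXiv:1204.3358.

Schick, I. C. and Mitter, S. K. (1994). Robust recursive estimation in the presence of heavy-tailed observation noise. *Ann. Statist.* **22**, 1045–1080.

Spokoiny, V. and Vial, C. (2009). Parameter tuning in pointwise adaptation using a propagation approach. *Ann. Statist.* **37**, 2783–2807.
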